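# The Width Threshold for Identifiability in Misspecified Sparse Autoencoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse autoencoder is trained to reconstruct its input with few active latents, in the hope that these latents will be the underlying concepts. We determine up to what width this hope is justified. Suppose that $d$ weakly dependent concepts, at most $s$ of them active at once, explain the features up to an arbitrary residual of energy $\varepsilon s$. Consider any autoencoder whose error and sparsity are within $\zeta s$ of those of the true concepts. We show that its latents can be labeled by concepts with asymptotic error rate $O(\varepsilon+\zeta)$, with a dimension-free constant. For codes of $\ell_1$ norm $O(s)$, this holds at every width $o(d^{3/2}/\sqrt s)$, and it fails at every constant multiple of $d^{3/2}/\sqrt s$. We also prove a version with no condition on the learned dictionary, the encoder or the size of the codes. That version permits polynomial overparameterization, and under mild superposition it reaches the same exponent.

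## 1 INTRODUCTION

Sparse autoencoders (SAEs) are a standard tool for extracting concepts from neural features. A TopK SAE minimizes reconstruction error subject to a bound on the number of active latents (Gao et al., 2024). Its latents are then given names, although different training runs can return different dictionaries (Paulo and Belrose, 2025).

Squires and Ravikumar (2026) formulate this issue as identifiability of a generative model. Their framework recovers the uniqueness theorem of Aharon et al. (2006), for models that fit the data exactly, have the correct width and satisfy a spark condition. They ask what can be said under misspecification, under constraints on the encoder, and without a spark condition on the learned dictionary.

Existing guarantees answer parts of this question. Garfinkle and Hillar (2019) allow an unconstrained learned dictionary, but require the true sparsity, less than twice the true width, and noise below an instance-dependent level. Nelson et al. (2026) use an approximate restricted isometry property of the learned dictionary. Peng et al. (2026) prove recovery by undersized dictionaries, assuming a lower restricted isometry property, matching sparsity, and coefficients with bounded densities. For $\ell_1$ objectives, Gribonval et al. (2015) and Dorrell (2026) study local optimality. We ask what follows from low error and low sparsity alone.

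**Contributions.**

1. We prove identifiability for arbitrary dictionaries, encoders and codes. The width may be polynomially larger than the number of concepts, and the residual may be adversarial and of constant relative size (Theorem 1).
2. Under a bound on the mean $\ell_1$ norm of the code, we extend the guarantee to all widths $o(d^{3/2}/\sqrt s)$ and also identify the values of the concepts (Theorem 2).
3. We show that this width is optimal (Theorem 3). To our knowledge, neither the threshold nor the dimension-free guarantee was previously known.

## 2 NOTATION

**Dimensions.** Features lie in $\mathbb R^p$, there are $d$ concepts, and the SAE has $m\ge d$ latents. A narrower SAE can be padded with unused latents. We use natural logarithms, and put $\theta=s/d$ and $L=\log(d/s)$. Entropy and mutual information are denoted by $\mathbb H$ and $\mathbb I$.

**Asymptotics.** Statements concern arbitrary sequences of models and SAEs with $s\to\infty$ and $t/s\to\infty$, where the integer $t\le d$ is introduced below. Constants in $O(\cdot)$ depend only on parameters declared fixed. They never depend on $p,d,m,s,t,\varepsilon,\zeta$. The proofs use a small auxiliary constant $\eta$, and we write $O_\eta(\cdot)$ when dependence on it is allowed.

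**Leverage.** The concept directions are unit vectors $g_1,\dots,g_d$, which form the columns of $G$. For a subspace $V$ with orthogonal projection $P_V$, the *leverage* of concept $i$ is $\lambda_i(V)=\|P_Vg_i\|^2$. We write $V+w$ for the span of $V$ and $w$.

## 3 MISSPECIFIED CONCEPT MODELS

### 3.1 Basic Definitions

Fix $a\in(0,1]$, $\mu\in[0,1)$ and $B,K\ge1$. The features are
$$Z=GC+R+\xi ,$$
where the concept vector $C\in\mathbb R^d$ has support $S$. Concepts in $S$ are *active*. We assume:

- **Bounded overlap.** $\|G_A\|_{\rm op}^2\le B$ whenever $|A|\le t$, and $|\langle g_i,g_{i'}\rangle|\le\mu$ for $i\ne i'$.
- **Weak dependence.** $|S|\le s$, $a\le|C_i|\le1$ for $i\in S$, and $\Pr(A\subseteq S)\le(K\theta)^{|A|}$ for all $A\subseteq[d]$.
- **Misspecification.** $\mathbb E\|R\|^2\le\varepsilon s$ with $\varepsilon\in[0,1]$. The noise $\xi$ is centered Gaussian with covariance at most $\nu^2I$, where $\nu^2\log m\to0$.

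Apart from these conditions, the values $C_i$, the residual and the noise may depend on $S$ and on each other arbitrarily. Binary and nonnegative concepts are included.

**Example 1 (Random superposition).** Independent uniform unit vectors have bounded overlap with high probability when $p$ exceeds a suitable constant multiple of $t\log(ed/t)$ (Baraniuk et al., 2008). Thus $p/(s\log(d/s))\to\infty$ suffices. A uniform $s$-subset is weakly dependent. So is any topic model in which, given the topic, concepts are activated independently with probabilities at most $K\theta$, and at most $s$ of them are kept.

### 3.2 Competitive Autoencoders

An *SAE of width $m$* consists of unit vectors $w_1,\dots,w_m$ (the *atoms*, which form $W$), a bias $b$, and a code $h\in\mathbb R^m$ jointly distributed with the data. Every deterministic or stochastic encoder gives such a code. Let $T=\operatorname{supp}(h)$ be the set of latents that *fire*.

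**Definition 1.** For $\zeta\in[0,1]$, an SAE is *$\zeta$-competitive* if
$$\mathbb E\|Z-Wh-b\|^2\le\mathbb E\|Z-GC\|^2+\zeta s\qquad\text{and}\qquad\mathbb E|T|\le\mathbb E|S|+\zeta s .$$

For example, if $|S|=s$, every minimizer of reconstruction error over dictionaries and $s$-sparse codes is $0$-competitive.

**Definition 2.** The *error* of a labeling $\pi\colon[m]\to[d]$ is
$$\operatorname{err}(\pi)=\frac1s\,\mathbb E\Big[\#\{j\in T:\pi(j)\notin S\}+|S\setminus\pi(T)|\Big].$$

The two terms count false firings and missed concepts. At least $|S\cap\pi(T)|$ firings are correct, so every $\zeta$-competitive SAE satisfies
$$\operatorname{err}(\pi)\le\zeta+2\,\mathbb E|S\setminus\pi(T)|/s.\tag{1}$$

**Example 2 (Atoms are not identifiable).** Let $C=1_S$ with $|S|=s$, let $u$ be a unit vector, and let $M$ be a large constant. Use atoms proportional to $g_i+Mu$, together with the atom $-u$. They reconstruct $GC$ exactly with $s+1$ firings, although the first $d$ atoms are almost parallel. The latents still have the right meanings, but the atoms are correct only modulo $u$. Delisle and Tan (2026) give a related non-uniqueness example for rank-one data.

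## 4 MAIN RESULTS

### 4.1 Unrestricted Autoencoders

**Theorem 1.** *Fix $c>0$ and $0<\sigma<(1-\mu)/6$. Suppose that*
$$t/s\ge(d/s)^c\qquad\text{and}\qquad m\le d\,(t/s)^{1/2-c}.$$
*Then every $\zeta$-competitive SAE has a labeling with $\operatorname{err}(\pi)=O(\varepsilon+\zeta)+o(1)$.*

*Moreover, there is a nonrandom subspace $V^*$ of dimension $o(t)$ with the following property. Let $\bar w_j$ be the normalized projection of $w_j$ onto $(V^*)^\perp$, or $0$ if $w_j\in V^*$. In expectation, all but $O(\varepsilon+\zeta)s+o(s)$ active concepts $i$ have a firing latent $j$ with $\pi(j)=i$ and $\langle\bar w_j,g_i\rangle^2\ge1-3\sigma$.*

For random directions, the theorem allows polynomial overparameterization whenever $p\le d\le p^{O(1)}$ and $s\le p^{1-\Omega(1)}$. Under *mild superposition*, meaning $d/t=(d/s)^{o(1)}$, it covers $m\le d(d/s)^{1/2-c}$ for every $c>0$.

The difficulty is that large coefficients can cancel, so an atom need not resemble anything that it helps to reconstruct. A direct entropy count also fails, since a latent of a wide SAE can carry more information than a concept does.

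The proof, in Appendix B.2, uses the SAE to compress $S$. A firing atom that exposes an active concept is described, up to a short list, by naming that concept. Other atoms are hidden in a stream of random decoys, which lowers their cost. The concepts that were never named turn out to be predictable from the resulting span, or to come in pairs in which one member predicts the other. Unless nearly all concepts were named, the description would be shorter than the entropy of $S$.

The decoys are inspired by cell sampling (Panigrahy et al., 2010) and by encoding arguments for spread families (Alweiss et al., 2021; Rao, 2020).

### 4.2 The Sharp Threshold

A bound on the size of the codes, which can be measured after training, removes the dependence on the degree of superposition.

**Theorem 2.** *Suppose that $m=o(d^{3/2}/\sqrt s)$. Every $\zeta$-competitive SAE with $\mathbb E\|h\|_1=O(s)$ has a labeling $\pi$ and scales $\alpha_j$ such that $\hat C_i=\sum_{j:\pi(j)=i}\alpha_jh_j$ satisfies*
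$$\operatorname{err}(\pi)+\frac1s\,\mathbb E\sum_{i=1}^d\min\{1,(\hat C_i-C_i)^2\}=O(\varepsilon+\zeta)+o(1).$$

**Theorem 3.** *Fix $c>0$ and suppose that $m\ge c\,d^{3/2}/\sqrt s$. Let $Z=G1_S$, where $S$ is a uniform $s$-subset and $G$ is injective on $s$-sparse vectors. There is an SAE with a deterministic nonnegative encoder, zero reconstruction error, $|T|=s$ and $\|h\|_1\le2s$, for which every labeling has*
$$\operatorname{err}(\pi)\ge\tfrac{c^2}{16}e^{-c^2/4}-o(1).$$

The proofs are in Appendices B.3 and B.4. Thus the width in Theorem 2 is optimal, and so is the exponent in Theorem 1 under mild superposition.

The obstruction in Theorem 3 is the identity
$$g_i+g_{i'}=(g_i+g_u)+(g_{i'}-g_u),$$
which routes two active concepts through an inactive one. It differs from the feature composition described by Till (2024) in that it saves no firings.

The linear rate is also optimal in general. A residual can erase an $\varepsilon$ fraction of the concepts. With $\zeta s$ extra firings, a $\zeta$ fraction of the directions can be replaced in pairs by their sums and differences.

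## 5 APPLICATIONS

### 5.1 Dictionary Learning without a Spark Condition

The class $\mathcal M_{\rm sae}(m,p;k)$ of Squires and Ravikumar (2026) consists of all distributions on $k$-sparse vectors in $\mathbb R^m$, paired with all linear decoders.

**Claim 1.** *Assume the hypotheses of Theorem 1, with $\xi=0$, $|S|=s$ and $s\le k\le(1+\varepsilon)s$. Take any model in $\mathcal M_{\rm sae}(m,p;k)$ whose feature distribution has squared Wasserstein-2 distance at most $\varepsilon s$ from the law of $Z$. Under an optimal coupling, its latents have a labeling of error $O(\varepsilon)+o(1)$. This applies in particular to every best-fitting model in the class.*

*Proof.* After normalizing the decoder columns, the coupling defines an $\varepsilon$-competitive SAE. The law of $GC$ belongs to the class and is within the stated distance. ∎

### 5.2 Agreement between Training Runs

**Claim 2.** *Suppose that two SAEs each satisfy the hypotheses of Theorem 1 or Theorem 2 on the same data. Then their labeled firing sets satisfy $\mathbb E|\pi(T)\,\triangle\,\pi'(T')|=O(\varepsilon+\zeta)s+o(s)$.*

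*Proof.* Both sets are within this distance of $S$. ∎

The two runs may have different widths and different encoder architectures.

## 6 METHODOLOGICAL IMPLICATIONS

In our setting, the encoder matters only through the code it achieves, and no spark computation is needed. The sparsity level does need to be close to the true one. Runs should be compared through their firing patterns, after merging duplicate latents, because Example 2 shows that decoder directions can disagree when latents agree. For the same reason, a correctly labeled latent does not by itself supply a correct steering direction.

## 7 DISCUSSION

Below width $d^{3/2}/\sqrt s$, accurate sparse reconstruction with codes of moderate size forces the latents to be concepts. At that width, even exact reconstruction does not. Three limitations remain.

**Unbounded codes under strong superposition.** When $t$ is polynomially smaller than $d$, we do not know whether the norm bound can be dropped for widths between $d\sqrt{t/s}$ and $d\sqrt{d/s}$.

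**Strong dependence.** Our assumptions exclude hierarchies, in which feature absorption occurs (Chanin et al., 2024), unless the affected concepts fit within the residual.

**Finite sizes and training.** The results are asymptotic, and the $o(1)$ terms in our proofs decay slowly. We do not show that training finds a competitive SAE, or that a one-layer encoder realizes the example in Theorem 3.

## A BACKGROUND

Throughout the appendices, inequalities are asserted for all sufficiently late terms of the sequence. Put $\Phi(V)=\sum_{i\in S}\lambda_i(V)$.

**Claim 3 (Counting).**

1. *If $V\subseteq V'$ and $|A|\le t$, then $\sum_{i\in A}(\lambda_i(V')-\lambda_i(V))\le B(\dim V'-\dim V)$.*
2. *If $f\ge0$ satisfies $\sum_{i\in A}f(i)\le x$ for all $|A|\le t$, and $x/u<t$, then $\#\{i:f(i)\ge u\}\le x/u$.*
3. *If $V$ is independent of $S$ and has dimension at most $n$, then $\mathbb E\Phi(V)\le2KBsn/t$.*

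*Proof.* For (1), sum $\|G_A^\top v\|^2\le B$ over an orthonormal basis of $V'\cap V^\perp$. If (2) failed, some set of $\lfloor x/u\rfloor+1\le t$ indices would violate its hypothesis. For (3), cover $[d]$ by at most $2d/t$ sets of size at most $t$, and use (1) together with $\Pr(i\in S)\le K\theta$. ∎

**Claim 4 (Information).** *Let $Y$ be a discrete random variable.*

1. *If $X$ is a random subset of a set of size at most $n$ determined by $Y$, then $\mathbb H(X\mid Y)\le\mathbb E|X|\log(n/s)+s$.*
2. *If $A\subseteq S$ is a function of $Y$, then $\mathbb I(S;Y)\ge(L-\log K)\,\mathbb E|A|$.*

*Proof.* For (1), label the ambient set by elements of $[n]$ and put $x=\mathbb E|X|$. Subadditivity and concavity bound the entropy by $x\log(en/x)$, and $x\log(es/x)\le s$. For (2), the conditional law of $S$ given $Y$ is supported on an event of prior probability at most $(K\theta)^{|A|}$. Its relative entropy from the prior is therefore at least $|A|(L-\log K)$. ∎

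**Claim 5 (Reconstruction).** *For a $\zeta$-competitive SAE, the vector $\Delta=GC-Wh-b$ satisfies $\mathbb E\|\Delta\|^2\le(4\varepsilon+2\zeta+o(1))s$.*

*Proof.* We may take $\nu>0$. List the $M=d+m+1$ vectors $g_i,w_j,b$, and let $P_I$ project onto the span of a sublist $I$. For fixed $I$, we have $\mathbb E\exp(\|P_I\xi\|^2/4\nu^2)\le2^{|I|}$. Hence
$$\mathbb E\sum_I\exp\big(\|P_I\xi\|^2/4\nu^2-|I|\log2M\big)\le(1+1/M)^M\le e .$$
By Jensen's inequality, every random $I$ satisfies $\mathbb E\|P_I\xi\|^2\le4\nu^2(1+\mathbb E|I|\log 2M)$.

Take $I$ to consist of the active directions, the firing atoms and $b$. Then $\mathbb E\|P_I\xi\|^2=o(s)$ and $\Delta=P_I\Delta$. Competitiveness gives
$$\mathbb E\|\Delta\|^2\le\zeta s-2\mathbb E\langle\Delta,R+P_I\xi\rangle\le\zeta s+\tfrac12\mathbb E\|\Delta\|^2+2\mathbb E\|R+P_I\xi\|^2 .$$
Rearranging proves the claim. ∎

## B DEFERRED PROOFS (MAIN RESULTS)

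### B.1 A Container Lemma

Both positive theorems must control a concept that receives many small contributions. The next lemma places such concepts in one of a few small sets. It combines Maurey's sampling method (Pisier, 1981) with the fingerprint idea of Kleitman and Winston (1982).

Given vectors $v_1,\dots,v_M$ of norm at most one, a vector $v_0$, and $\tau>0$, define
$$H(v)=\{i:|\langle g_i,v\rangle|>\tau\},\qquad y(x)=v_0+\sum_{j=1}^Mx_jv_j,$$
$$\ell_i(x)=\langle g_i,v_0\rangle+\sum_{j\ge1:\ i\notin H(v_j)}x_j\langle g_i,v_j\rangle .$$
By Claim 3, $|H(v_j)|\le B/\tau^2$ for $j\ge1$.

**Lemma 1.** *For $\eta\in(0,1/2)$ and $\Lambda\ge1$, there are constants $\tau\in(0,\eta)$ and $\Lambda'$ with the following property. For any such vectors with $M\ge d$, there is a family $\mathcal F$ of at most $(M/s)^{\eta s}$ subsets of $[d]$, each of size at most $\Lambda's$. Whenever $\|x\|_1\le\Lambda s$ and $\|y(x)\|^2\le\Lambda s$, some random member of $\mathcal F$ contains each $i$ with $|\ell_i(x)|\ge\eta$ with probability at least $1-\eta$.*

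*Proof.* Put $r=\lceil16\log(1/\eta)\rceil$, $k=\lfloor\eta s/2r\rfloor\ge\eta s/4r$ and $\tau=\eta^2/(8\Lambda r)$. Draw $k$ independent vectors, each equal to $\operatorname{sign}(x_j)e_j$ with probability $|x_j|/(\Lambda s)$ and to zero otherwise. Let $\hat x$ be $\Lambda s/k$ times their sum. Then $\mathbb E\hat x=x$, and
$$\mathbb E\|y(\hat x)\|^2\le\Lambda s+\Lambda^2s^2/k\le\Lambda_1s,\qquad\text{where }\Lambda_1=\Lambda+4r\Lambda^2/\eta .$$

Define $F(\hat x)=\{i:|\ell_i(\hat x)|\ge\eta/2\}$ if $\|y(\hat x)\|^2\le16\Lambda_1s$, and $F(\hat x)=\emptyset$ otherwise. Outside the sets $H(v_j)$ of the sampled indices, $\ell_i(\hat x)=\langle g_i,y(\hat x)\rangle$. Claim 3 therefore gives
$$|F(\hat x)|\le kB/\tau^2+64B\Lambda_1s/\eta^2 .$$

Suppose that $z=\ell_i(x)$ has $|z|\ge\eta$. Then $\ell_i(\hat x)-z$ is a sum of independent centered terms, each bounded by $2\tau\Lambda s/k\le\eta$. If its variance is $v$, its third moment is at most $\eta v$ in absolute value, and its fourth moment is at most $3v^2+\eta^2v$. Thus
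$$\mathbb E\ell_i(\hat x)^4\le z^4+11z^2v+3v^2\le4(z^2+v)^2 .$$
The Paley–Zygmund inequality gives $\Pr(|\ell_i(\hat x)|\ge\eta/2)\ge9/64$. Applying Markov's inequality to $\|y(\hat x)\|^2$, we get $\Pr(i\in F(\hat x))\ge1/16$.

The vector $\hat x$ has at most $\binom{2M+k}{k}\le(M/s)^{2k}$ possible values, over all choices of $x$. Let $\mathcal F$ consist of all unions of $r$ sets $F(\hat x)$, and use $r$ independent samples. ∎

### B.2 Proof of Theorem 1

Take $\eta<a\sigma/4$ with $1/\eta$ an integer. We prove the bounds with $O(\varepsilon+\zeta+\eta)s+o(s)$ exceptions. Letting $\eta\to0$ sufficiently slowly then gives the theorem.

The event $|T|>s/\eta$ has probability at most $2\eta$. On this event, replace $C$ by $0$ and $T$ by $\emptyset$. Weak dependence is preserved, and at most $2\eta s$ active concepts are lost in expectation. We now have
$$|T|\le s/\eta,\qquad\mathbb E|T|\le\mathbb E|S|+(\zeta+2\eta)s,$$
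and $GC$ is within $\|\Delta\|$ of the span of $b$ and the firing atoms. Put
$$L_t=\log(t/s)\ge cL,\qquad D=\lceil m/d\rceil,\qquad n_r=\lfloor t/L_t^{\,r}\rfloor .$$
For fixed $r\ge1$, we have $s\ll n_{r+1}\ll n_r\ll t$ and $\log n_r=\log t-o(L)$.

#### Step 1: The procedure

Let $\varphi(x)=(x-1+2\sigma)_+$. Relative to a subspace $V$, define
$$f_j(i)=\varphi(\lambda_i(V+w_j))-\varphi(\lambda_i(V)).$$
Atom $j$ *completes* concept $i$ if $f_j(i)\ge\eta^3$. By Claim 3, an atom completes at most $B/\eta^3$ concepts.

For each $i\in[d]$, split the set of all atoms completing $i$ into as few *cells* of size at most $D$ as possible, by a fixed rule. Label these cells by $i$. There are at most $d+Bm/(\eta^3D)=O_\eta(d)$ cells, and they depend only on $V$.

Draw an independent sequence of uniform elements of $[m]$, called *decoys*. Initially $V=0$, every atom in $T$ is *pending*, and no concept is *named*. Whenever an atom is *emitted*, it is added to $V$. For $r=1,\dots,\eta^{-6}$, perform the following round.

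1. **Warm-up.** Emit a number of fresh decoys chosen uniformly from $\{1,\dots,n_r\}$.
2. **Mixed steps.** Put $N=n_{r+1}$, and choose a number of steps uniformly from $\{0,\dots,\lfloor\eta^5N\rfloor-1\}$. Each step emits one atom. Every pending atom is chosen with probability $1/N$, in which case it is *paid* and ceases to be pending. With the remaining probability, the next decoy is emitted.
3. **Naming.** Take a maximal matching between unnamed active concepts and pending atoms that complete them. For each matched pair $(i,j)$, announce the cell labeled $i$ that contains $j$. Concept $i$ becomes named, and its *partner* $j$ ceases to be pending. The subspace $V$ does not change.

Let $A$ be the final set of named concepts, $T_{\rm paid}$ the set of paid atoms, and $T_{\rm left}$ the set of atoms still pending. Partners are distinct and unpaid. With $u=\mathbb E|S\setminus A|$, this gives
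$$\mathbb E|T_{\rm paid}|\le u+(\zeta+2\eta)s.\tag{2}$$
A pending atom survives a round with probability at most $1-\eta^5/5$, so $\mathbb E|T_{\rm left}|=O(\eta)s$. The final subspace $V$ has dimension $o(t)$.

#### Step 2: Few unnamed concepts acquire high leverage

We first show that decoys increase $\Phi$ by $o(s)$ in expectation. Claim 3(3) handles the first warm-up.

Consider the decoys in the mixed steps of round $r$ and in the warm-up of round $r+1$. There are at most $2n_{r+1}$ of them. Condition on the history before round $r$, on the lengths of these two stages, and on which mixed steps pay which atoms. None of this depends on the fresh decoys or on the length $n$ of the warm-up of round $r$.

Fix the $k$th of these decoys. Let $\Psi(l)$ be the value of $\Phi$ on the span of three things: the subspace at the start of the round, the atoms paid before this decoy, and the first $l$ fresh decoys. The function $\Psi$ is nondecreasing, takes values in $[0,s]$, and is independent of $n$. The increase caused by the decoy is $\Psi(n+k)-\Psi(n+k-1)$, whose average over $n$ is at most $s/n_r$. Summing over decoys and rounds gives $o(s)$.

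Next we treat the paid atoms. Independently of the procedure, form $Q\subseteq T$ by keeping each element with probability $\eta$. Just before each mixed step, put
$$z_i=\sum_{j\text{ pending}}f_j(i),\qquad\hat z_i=\frac1\eta\sum_{j\in Q}f_j(i).$$
Let $F_1$ be the set of $i\in[d]$ for which the sum of $\hat z_i/N$ over all mixed steps exceeds $\eta$. The sum of $1/N$ over these steps is at most $1/\eta$. Hence Claim 3 gives $|F_1|\le Bs/\eta^4$.

Let $f_{\max}$ be the largest $f_j(i)$ over pending $j$. The part of $\hat z_i$ due to pending atoms has mean $z_i$ and variance at most $z_if_{\max}/\eta$. By Chebyshev's inequality,
$$\mathbb E_Q(z_i-2\hat z_i)_+\le\frac{4f_{\max}}\eta\le4\eta^2+\frac4\eta\,1\{\text{a pending atom completes }i\}.\tag{3}$$

Let $\chi$ be the current number of unnamed active concepts that some pending atom completes. The number of mixed steps in a round is uniform and independent of the steps themselves. Therefore
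$$\mathbb E\sum_{\text{mixed steps of round }r}\frac\chi N\ \le\ \eta^5\,\mathbb E[\chi\text{ at the naming stage of round }r].$$
At the naming stage, maximality implies that each concept counted by $\chi$ is completed by a matched atom. So $\chi$ is at most $B/\eta^3$ times the size of the matching. The matchings have total size at most $s$, and thus
$$\mathbb E\sum_{\text{all mixed steps}}\chi/N\le B\eta^2s.\tag{4}$$

For $i\in S$, count the increases of $\varphi(\lambda_i)$ caused by paid atoms, but only while $i$ is unnamed and the running sum of $\hat z_i/N$, including the current step, is at most $\eta$. Given $Q$, these conditions are determined before the step, and the conditional mean increase is $z_i/N$. Use $z_i\le2\hat z_i+(z_i-2\hat z_i)_+$, followed by (3) and (4). The expected total over $i\in S$ is at most $(2\eta+4\eta+4B\eta)s$.

For $i\in S\setminus(A\cup F_1)$, every increase caused by a paid atom was counted. Since $\varphi$ is $1$-Lipschitz and $\varphi(1-\sigma)=\sigma$, the final subspace satisfies
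$$\mathbb E\,\#\{i\in S\setminus(A\cup F_1):\lambda_i(V)\ge1-\sigma\}=O(\eta)s+o(s).\tag{5}$$

#### Step 3: The remaining concepts have active neighbors

Let $V^+$ be spanned by the final $V$, the bias, the atoms of $T_{\rm left}$, and all atoms in announced cells. It contains every firing atom, and $\dim V^+-\dim V=O_\eta(sD)=o(t)$. By Claim 3, the set
$$F_2=\{i:\lambda_i(V^+)-\lambda_i(V)\ge\sigma/2\}$$
has size $O_\eta(sD)$.

Apply Lemma 1 with $v_i=(I-P_{V^+})g_i$ for $i\in[d]$, $v_0=0$, $x=C$ and $\Lambda=B$. Here $\|y(C)\|\le\|\Delta\|$. The family $\mathcal F$ depends only on $V^+$. By averaging, some $F_3\in\mathcal F$ contains all but $\eta s$ of the active $i$ with $|\ell_i(C)|\ge\eta$. Put $F=F_1\cup F_2\cup F_3$, so that $|F|=O_\eta(sD)$.

Let $S_{\rm bad}$ consist of the $i\in S\setminus(A\cup F)$ for which at least one of the following holds:

- $\lambda_i(V)\ge1-\sigma$;
- $|\ell_i(C)|\ge\eta$;
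- $|\langle g_i,y(C)\rangle|\ge a\sigma/4$;
- $|\langle g_i,g_{i'}\rangle|>\tau/2$ for some other active $i'$.

The first two cases are bounded by (5) and the choice of $F_3$. The third affects $O(\|\Delta\|^2)$ concepts. For the fourth, there are $O_\eta(d)$ such pairs in $[d]$, each active with probability at most $K^2\theta^2$. Claim 5 now gives
$$\mathbb E|S_{\rm bad}|=O(\varepsilon+\zeta+\eta)s+o(s).$$

Join distinct $i,i'\in[d]$ if $|\langle g_i,v_{i'}\rangle|>\tau$. This graph is symmetric, has degree $O_\eta(1)$, and is determined by $V^+$. Let $S^\circ=S\setminus(A\cup F\cup S_{\rm bad})$.

Every $i\in S^\circ$ has an active neighbor $i'$. Indeed, $\langle g_i,v_i\rangle=1-\lambda_i(V^+)>\sigma/2>\tau$. Without an active neighbor we would have
$$|\langle g_i,y(C)\rangle|=|C_i\langle g_i,v_i\rangle+\ell_i(C)|>a\sigma/2-\eta>a\sigma/4 ,$$
which contradicts $i\notin S_{\rm bad}$.

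Since $|\langle g_i,g_{i'}\rangle|\le\tau/2$, we also get $|\langle P_{V^+}g_i,g_{i'}\rangle|>\tau/2$. Thus $S^\circ$ lies in the set $F_4=\{i:\lambda_i(V^+)\ge\tau^2/4\}$, which has size at most $t$.

Take a spanning forest of the non-isolated vertices in the graph induced on $S^\circ$. Two-color it, and let $X$ be the smaller color class. Then $|X|\le|S^\circ|/2$. Moreover, $S^\circ$ lies in the closed neighborhood of $X\cup(S\setminus S^\circ)$, a set of size $O_\eta(s)$.

#### Step 4: Counting information

Form a transcript from the following items. The first two are listed in the order in which the procedure produces them, and the rest follow in the order shown. We bound the conditional information about $S$ carried by each item, using Claim 4(1) for sets.

| Item | Information, up to $o(sL)$ |
|---|---|
| Stage lengths and emitted atoms, without saying which are paid | $\mathbb E\lvert T_{\rm paid}\rvert\log(m/t)$ |
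| Announced cells, which determine $A$ | $\mathbb E\lvert A\rvert\,L$ |
| $Q$ and $T_{\rm left}$, which with the above determine $V^+,F_1,F_2,F_4$ | $O(\eta)sL$ |
| $F_3\in\mathcal F$ | $\eta sL$ |
| $(S\setminus A)\cap F$ | $\mathbb E\lvert(S\setminus A)\cap F\rvert\log D$ |
| $S_{\rm bad}$ | $\mathbb E\lvert S_{\rm bad}\rvert\,L$ |
| $X\subseteq F_4$ | $\mathbb E\lvert S^\circ\rvert\,L_t/2$ |
| $S^\circ$, within the closed neighborhood | $0$ |

Only the first row needs a further argument. Stage lengths and warm-up steps carry no information. In a mixed step with $k$ pending atoms, each pending atom is emitted with probability at most $1/N+1/m$. Every other atom is emitted with probability at most $1/m$. The relative entropy of this law from the uniform law is at most
$$k\Big(\frac1N+\frac1m\Big)\log\Big(1+\frac mN\Big)\le\frac kN\Big(\log\frac mN+2\Big).$$
The information in the step is at most $\log m$ minus its entropy given the full history, including $S$ and $T$. This difference is the expectation of the relative entropy just bounded. Since $k/N$ is the probability that an atom is paid, summing over steps proves the first row.

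The transcript determines $S$, and $\log D\le L_t/2$. Claim 4(2) and the chain rule give
$$L\,\mathbb E|S|\le\mathbb E|T_{\rm paid}|\log(m/t)+L\,\mathbb E|A|+uL_t/2+O(\varepsilon+\zeta+\eta)sL+o(sL).$$
The hypothesis on the width gives $0\le\log(m/t)\le L-(\tfrac12+c)L_t$. Substituting (2), we obtain $c\,L_tu\le O(\varepsilon+\zeta+\eta)sL+o(sL)$. Since $L_t\ge cL$,
$$\mathbb E|S\setminus A|+\mathbb E|T_{\rm paid}|=O(\varepsilon+\zeta+\eta)s+o(s).\tag{6}$$

#### Step 5: A labeling that does not depend on the sample

Let $U$ be the span of an initial segment of the decoy sequence, of fixed length $o(t)$, that is long enough for every run. Put $q=\lceil D(t/s)^{1/4}\rceil$. Run the procedure on $q$ further independent samples, with the same decoy sequence and otherwise independent randomness. Index the original run by $0$.

Let $V_l$ be the span of $U$ and the paid atoms of run $l$, and put
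$$V^*=V_1+\dots+V_q,\qquad V^{**}=V^*+V_0 .$$
Both have dimension $o(t)$, because $qs=O(s(t/s)^{3/4})$. The subspace $V^*$ is independent of the original pair $(S,T)$. By Claim 3,
$$\mathbb E\,\#\{i\in S:\lambda_i(V^{**})\ge\sigma\}=O(\mathbb E|T_{\rm paid}|)+o(s).\tag{7}$$

For a unit vector $v$ and $i\ne i'$, we have
$$\langle v,g_i\rangle^2+\langle v,g_{i'}\rangle^2\le1+\mu<2(1-3\sigma).\tag{8}$$
So for each atom $j$, at most one concept $i$ satisfies both $\lambda_i(V^{**})<\sigma$ and $\lambda_i(V^{**}+w_j)\ge1-2\sigma$. Call it $\iota(j)$ when it exists. Let $J_l$ be the set of such $j$ with $\lambda_{\iota(j)}(V_l+w_j)\ge1-2\sigma$.

Call $j$ *private* if $j\in J_0\setminus\bigcup_{l\ge1}J_l$. The runs are exchangeable, so the expected number of private atoms is at most $m/(q+1)\le d(s/t)^{1/4}$. With probability $1-o(1)$, there are at most $d(s/t)^{1/8}$ of them. On that event let $F_5$ be their image under $\iota$, and otherwise let $F_5=\emptyset$.

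The set $F_5$ is determined by $T_{\rm paid}$ together with data independent of $S$. Apply Claim 4 to the transcript consisting of those data, $T_{\rm paid}$ and $S\cap F_5$:
$$(L-\log K)\,\mathbb E|S\cap F_5|\le\mathbb E|T_{\rm paid}|\log(m/s)+\mathbb E|S\cap F_5|\,(L-L_t/8)+2s .$$
It follows that
$$\mathbb E|S\cap F_5|=O(\mathbb E|T_{\rm paid}|)+o(s).\tag{9}$$

Now take $i\in A$ with partner $j$. Since $j$ completed $i$, we have $\lambda_i(V_0+w_j)\ge1-2\sigma$. If $\lambda_i(V^{**})<\sigma$, then $\iota(j)=i$ and $j\in J_0$. If in addition $j$ is not private, then $j\in J_l$ for some $l\ge1$, and
$$\langle\bar w_j,g_i\rangle^2=\lambda_i(V^*+w_j)-\lambda_i(V^*)\ge1-3\sigma .$$
Let $\pi(j)$ maximize $\langle\bar w_j,g_i\rangle^2$ over $i$. By (8), $\pi(j)=i$ for each such pair.

By (6), (7) and (9), the expected number of active concepts not covered in this way is $O(\varepsilon+\zeta+\eta)s+o(s)$. Since $V^*$ is independent of $(S,T)$, some fixed realization of $V^*$ achieves this bound. Inequality (1) completes the proof. ∎

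### B.3 Proof of Theorem 2

Put $\delta=a(1-\mu)/8$ and take $\eta<\delta$. Apply Lemma 1 to the list $g_1,\dots,g_d,w_1,\dots,w_m$, with $v_0=-b$ and $x=(C,-h)$. Then $y(x)=\Delta$. By Markov's inequality and Claim 5, we can choose $\Lambda=O(1/\eta)$ so that both norm conditions of the lemma hold with probability at least $1-\eta$. Write $\beta_{ji}=\langle w_j,g_i\rangle$.

**Neighborhoods.** Put $D=(m/d)^{1/2}\theta^{-1/4}$. The hypothesis on the width gives $m/d=o(D)$ and $D=o(\theta^{-1/2})$.

A concept is a *hub* if it lies in $H(v)$ for more than $D$ vectors $v$ of the list. There are $O_\eta(m/D)=o(d)$ hubs. For a non-hub $u$, let $\mathcal N(u)$ be the union of the sets $H(v)$ that contain $u$. For a hub, let $\mathcal N(u)=\emptyset$. Extend $\mathcal N$ to sets by taking unions. Then $\mathcal N(u)$ and $\mathcal N(H(w_j))$ have size $O_\eta(D)$.

Let $\pi(j)$ maximize $|\beta_{ju}|$ over non-hubs $u$, and put $\alpha_j=\beta_{j\pi(j)}$.

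**Discarding exceptions.** If the norm conditions fail, let $S_1=\emptyset$. Otherwise, obtain $S_1$ from $S$ by deleting:

1. all hubs;
2. all members of any $\mathcal N(u)$ that contains at least two active concepts;
3. all members of any $\mathcal N(H(w_j))$ that contains at least three active concepts;
4. all members of any $\mathcal N(u)$ with $|\ell_u(x)|\ge\eta$;
5. all members of any $\mathcal N(u)$ with $|\langle g_u,\Delta\rangle|\ge\delta$.

By weak dependence, the first three rules delete in expectation $o(s)$, $O_\eta(dD^2\theta^2)=o(s)$ and $O_\eta(mD^3\theta^3)=o(s)$ concepts, respectively.

For rule 4, put $l=\lceil4\eta s\rceil$. Each $F\in\mathcal F$ has $|\mathcal N(F)|=O_\eta(sD)$, so
$$\Pr(|S\cap\mathcal N(F)|\ge l)\le\big(e|\mathcal N(F)|K\theta/l\big)^l\le\theta^{2\eta s}.$$
Also $|\mathcal F|\le\theta^{-3\eta s/2}$. Hence, with probability $1-o(1)$, all these intersections have size at most $4\eta s$. Averaging over the random member of $\mathcal F$ shows that rule 4 then deletes at most $4\eta s/(1-\eta)$ concepts.

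After rule 2, each $u$ in rule 5 deletes at most one further concept. By Claim 3, there are at most $B\|\Delta\|^2/\delta^2$ such $u$. Therefore
$$\mathbb E|S\setminus S_1|=O(\varepsilon+\zeta+\eta)s+o(s).\tag{10}$$

**A local identity.** Suppose that $i\in S_1\cap\mathcal N(u)$. If an active $i'$ has $u\in H(g_{i'})$, then $i'\in\mathcal N(u)$, and so $i'=i$. Hence
$$\langle g_u,\Delta\rangle=\ell_u(x)+\gamma_{ui}C_i-\sum_{j\in T:\ u\in H(w_j)}h_j\beta_{ju},\tag{11}$$
where $\gamma_{ii}=1$, and $|\gamma_{ui}|\le\mu$ for $u\ne i$. Both $\langle g_u,\Delta\rangle$ and $\ell_u(x)$ are smaller than $\delta$ in absolute value.

**Most concepts use exactly one latent.** Taking $u=i$ in (11) shows that $T_i=\{j\in T:i\in H(w_j)\}$ is nonempty for every $i\in S_1$. By rule 2, these sets are disjoint. Put $k=|T|-|S_1|\ge0$, and let $S_2$ consist of the $i\in S_1$ for which $T_i$ is a singleton $\{j(i)\}$. Then $|S_1\setminus S_2|\le k$. Call the latents $j(i)$ *regular*. At most $2k$ firing latents are not regular.

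**Most regular latents have the right label.** Let $i\in S_2$ and $j=j(i)$, and suppose that $u=\pi(j)\ne i$. Then $|\beta_{ju}|\ge|\beta_{ji}|>\tau$, so $i\in\mathcal N(u)$. By (11) at $i$,
$$|h_j\beta_{ju}|\ge|h_j\beta_{ji}|\ge|C_i|-2\delta>\mu|C_i|+2\delta .$$
By (11) at $u$, some other firing latent $j'$ must have $u\in H(w_{j'})$.

This latent is not regular, since otherwise $\mathcal N(u)$ would contain a second active concept. Moreover, $i\in\mathcal N(H(w_{j'}))$. By rule 3, each such $j'$ arises from at most two concepts $i$.

Thus $S_3=\{i\in S_2:\pi(j(i))=i\}$ satisfies $|S_1\setminus S_3|\le5k$. At most $6k$ firing latents lie outside $j(S_3)$.

**Conclusion.** Exclude the coordinates in $S\setminus S_3$, and the labels of those $6k$ latents. On every remaining coordinate, either $\hat C_i=C_i=0$, or $i\in S_3$ and (11) gives $|\hat C_i-C_i|\le|\langle g_i,\Delta\rangle|+\eta$. Therefore
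$$\sum_i\min\{1,(\hat C_i-C_i)^2\}\le|S\setminus S_1|+11k+2B\|\Delta\|^2+2\eta^2s .$$
We also have $|S\setminus\pi(T)|\le|S\setminus S_1|+5k$ and $\mathbb Ek\le\zeta s+\mathbb E|S\setminus S_1|$. Apply (10), (1) and Claim 5, and let $\eta\to0$ sufficiently slowly. ∎

### B.4 Proof of Theorem 3

Put $n=\lfloor\frac c2\sqrt{d/s}\rfloor$. Form $\lfloor d/n^2\rfloor$ disjoint blocks of concepts, each arranged as an $n\times n$ grid. Use the normalized versions of the following atoms:

- $g_i$ for every concept $i$;
- a *row atom* $g_i+g_u$ for each unordered pair in the same row of a block;
- $g_i-g_u$ for each ordered pair in the same column of a block.

These vectors are nonzero because $\mu<1$. There are at most $d+3dn/2\le m$ of them.

The encoder recovers $S$ from $Z$ by injectivity. Call a block *special* if it has exactly two active concepts $(x,y)$ and $(x',y')$, with $x<x'$ and $y\ne y'$. Encode these two concepts by
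$$g_{xy}+g_{x'y'}=(g_{xy}+g_{xy'})+(g_{x'y'}-g_{xy'}),$$
and encode every other active concept by its own atom. The reconstruction is exact. There are exactly $s$ firings, each with coefficient in $(0,2]$.

There are $(4/c^2+o(1))s$ blocks. The number of active concepts in a block converges in law to a Poisson variable of mean $c^2/4$. Given that this number is two, the block is special with probability $1-o(1)$. Hence the expected number of firing row atoms is $(\frac{c^2}8e^{-c^2/4}+o(1))s$.

Condition on the firing of the row atom $g_{xy}+g_{xy'}$. Swapping columns $y$ and $y'$ of its block preserves both this event and the law of $S$. The two active concepts of the block lie in these columns and in different rows. So each concept of the block is active with conditional probability at most $1/2$. Each concept outside the block is active with conditional probability at most $s/(d-n^2)=o(1)$.

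Whatever label the atom receives, at least half of its firings are therefore false in expectation. Summing over the row atoms proves the theorem. ∎
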